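# FastICA and the Rayleigh Quotient Iteration in the Plane: A Proof by One Vector Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Douglas showed that kurtosis-based FastICA, run with exact expectations on two sources of equal nonzero kurtosis, follows the Rayleigh Quotient Iteration for a symmetric $2\times2$ matrix with distinct eigenvalues, up to sign and an alternating reflection. We give a short, self-contained proof. A single vector is the output of both algorithms, and its radial and tangential components give the two angular recursions and their Newton interpretation at once. No tangent subtraction formula, limiting argument, or quoted result about either algorithm is needed.

## 1 Introduction

FastICA [1] is a fixed-point method for extracting an independent source from a linear mixture. The Rayleigh Quotient Iteration (RQI) is a classical method for computing an eigenvector of a symmetric matrix. The main theorem of Douglas [2] says that, for two sources of equal nonzero kurtosis and infinite data, the two methods obey the same angular recursion up to a reflection, and that both are step-and-project versions of Newton's method.

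The proof in [2] starts from the rule $\tan\theta_{t+1}=\tan^3\theta_t$ of [3]. It introduces an auxiliary angle, solves for it with the tangent subtraction formula, and treats $\theta=\pi/4$ by L'Hôpital's rule. The angular form of the RQI and its Newton interpretation are not derived there. They appear in Edelman, Arias, and Smith [4], and the interpretation is also in Smith [5]. Shen, Kleinsteuber, and Hüper [6] study the local convergence of FastICA more generally.

Two coordinate formulas are also well known. FastICA cubes the coordinates of its iterate [1], and the planar RQI sends $(a,b)$ to a multiple of $(a^3,-b^3)$ [7, Sec. 8.2.3]. Comparing them gives the reflection. To obtain the rest of the theorem from existing arguments, one must add either a tangent calculation as in [2] or the identification of the RQI with a projected Newton step from [4,5]. We use instead

$$(a^3,-b^3)=(a^2-b^2)\,(a,b)-ab\,(-b,a),\tag{1}$$

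which is checked by one cancellation in each coordinate. We show that

– the left side of (1) is, up to scale, the next iterate of both algorithms, started from mirror-image points, and

– the right side of (1) is, up to scale, the tangent Newton step, from which the angular recursions can be read off, even at $\theta=\pi/4$.

The theorem and the coordinate formulas belong to the authors cited. Our contribution is only the shorter argument through (1). We rederive the coordinate formulas, so the proof depends on none of the references.

## 2 Two-Source FastICA with the Kurtosis Contrast

Let $\mathbf s=(s_1,s_2)$ have independent entries with mean zero, variance one, and a common finite kurtosis $\kappa=E\{s_i^4\}-3\ne0$. After whitening, the observed mixture is $\mathbf v=\boldsymbol\Gamma\mathbf s$ with $\boldsymbol\Gamma$ orthogonal. Given a unit vector $\mathbf w$, FastICA forms $y=\mathbf w^T\mathbf v$ and normalizes

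$$\widetilde{\mathbf w}=E\{y^3\mathbf v\}-3\mathbf w.\tag{2}$$

Expectations are exact, which is the infinite-data setting of [2]. The factor 3 is missing from the update as printed in [2], but the analysis there uses the standard rule (2).

Put $\mathbf c=\boldsymbol\Gamma^T\mathbf w=(a,b)$, so that $y=as_1+bs_2$ and $a^2+b^2=1$. Independence gives

$$E\{y^3s_1\}=(\kappa+3)a^3+3ab^2=\kappa a^3+3a,$$

and likewise for $s_2$. Before normalization, the FastICA step is therefore

$$(a,b)\longmapsto\kappa\,(a^3,b^3).\tag{3}$$

The overall sign of a source or an eigenvector is immaterial. We thus identify $\mathbf c$ with $-\mathbf c$ and measure angles modulo $\pi$. The angle of the $t$-th FastICA iterate $\mathbf c_t$ is denoted by $\theta_t$.

## 3 The Rayleigh Quotient Iteration and the Tangent Newton Step

Write a symmetric $2\times2$ matrix in an orthonormal eigenbasis as $\boldsymbol\Lambda=\mathrm{diag}(\lambda_1,\lambda_2)$, and assume $\delta=\lambda_2-\lambda_1\neq0$. At the point $\mathbf c=(a,b)=(\cos\phi,\sin\phi)$, the Rayleigh quotient is

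$$\rho=\lambda_1a^2+\lambda_2b^2=\lambda_1+\delta b^2=\lambda_2-\delta a^2.\tag{4}$$

The RQI solves $(\boldsymbol\Lambda-\rho\mathbf I)\mathbf x=\mathbf c$ and normalizes $\mathbf x$. If $ab=0$, then $\mathbf c$ is already an eigenvector and the iteration stays there. The angle of the $t$-th RQI iterate is denoted by $\phi_t$.

Since $\rho'(\phi)=\delta\sin2\phi$, the Newton increment for this cost is

$$h=-\frac{\rho'(\phi)}{\rho''(\phi)}=-\frac12\tan2\phi.\tag{5}$$

Newton's method moves by $h$ along the circle. Its *step-and-project* approximation moves by $h$ along the unit tangent $\mathbf c'=(-b,a)$ and then normalizes $\mathbf c+h\mathbf c'$. When $\cos2\phi=0$, the increment is infinite. We then read the result as the direction $\mathbf c'$, and set $\arctan(\pm\infty)=\pm\pi/2$.

The following is Theorem 1 of [2]. Its proof is in the Appendix.

**Theorem 1 (Douglas).** *Suppose that the two sources have the same nonzero kurtosis, that expectations are exact, and that $\lambda_1\ne\lambda_2$. For all starting angles, FastICA and the RQI satisfy, modulo $\pi$,*

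$$\theta_{t+1}=-\theta_t+\arctan\Big(\frac12\tan2\theta_t\Big)=\theta_t^3+\mathcal O(\theta_t^5),\tag{6}$$

$$\phi_{t+1}=\phi_t-\arctan\Big(\frac12\tan2\phi_t\Big)=-\phi_t^3+\mathcal O(\phi_t^5),\tag{7}$$

*where the expansions are about zero. If $\theta_0=\phi_0$, then $\theta_t=(-1)^t\phi_t$ for every $t$. Furthermore, the RQI step from angle $\phi$ and the FastICA step from angle $-\phi$ both equal the step-and-project Newton update $\mathbf c+h\mathbf c'$, up to scale.*

The last assertion is the construction drawn in Fig. 1 of [2]. That paper works in the sector $[-\pi/4,\pi/4]$, which both iterations preserve. There, (6) and (7) hold as equalities of real numbers, with $\tan(\pm\pi/2)=\pm\infty$. Indeed, the angle and its arctangent term have the same sign, so their difference lies in $(-\pi/2,\pi/2)$.

FastICA is also commonly described as an approximate Newton method for its own cost $\mathcal J=-|\kappa|(a^4+b^4)$; see the review in [8]. The last assertion holds in this sense too. At $\mathbf c=(\cos\theta,\sin\theta)$, the update (3) is parallel to $\nabla\mathcal J$. This gradient has radial component $4\mathcal J$ by homogeneity and tangential component $\mathcal J'(\theta)$ by the chain rule. Hence FastICA normalizes

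$$\mathbf c-\frac{\mathcal J'(\theta)}{H}\,\mathbf c',\qquad H=-4\mathcal J=|\kappa|(3+\cos4\theta).\tag{8}$$

This is the tangent Newton step with $H$ in place of $\mathcal J''(\theta)=4|\kappa|\cos4\theta$. The difference $H-\mathcal J''=6|\kappa|\sin^22\theta$ vanishes to second order at every separating solution.

## 4 The Average Inter-Channel Interference

For completeness, we include the second result of [2], which concerns the inter-channel interference $ICI_t=\tan^2\theta_t$. The proof in the Appendix is the endpoint case of the Hölder argument in [2], written directly, and we claim no new idea for it.

**Theorem 2 (Douglas).** *In the setting of Section 2, let $ICI_0$ have a density $p_0$ on $[0,M]$, where $0<M\le1$, and suppose $up_0(u)\le K$ on that interval. Then*

$$E\{ICI_t\}\le K\,3^{-t}M^{3^t}.\tag{9}$$

## 5 Conclusions

For two sources of equal nonzero kurtosis and infinite data, the link between FastICA and the RQI comes from writing one vector in two orthonormal bases. In the source basis, $(a^3,-b^3)$ is the output of both algorithms. In the basis formed by the current RQI iterate and its tangent, it is the Newton step.

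## Appendix

*Proof of Theorem 1.* Let $\mathbf c=(a,b)=(\cos\phi,\sin\phi)$ and $\mathbf z=(a^3,-b^3)$. By (3), FastICA sends the point $(a,-b)$, at angle $-\phi$, to the direction $\mathbf z$. The RQI sends $\mathbf c$ to the same direction: if $ab=0$ then $\mathbf z=\pm\mathbf c$, and otherwise (4) gives

$$(\boldsymbol\Lambda-\rho\mathbf I)\,\mathbf z=\delta\,\mathrm{diag}(-b^2,a^2)\,\mathbf z=-\delta a^2b^2\,\mathbf c .$$

Identity (1) now reads

$$\mathbf z=(\cos2\phi)\,\mathbf c-\tfrac12(\sin2\phi)\,\mathbf c'.$$

Thus $\mathbf z$ is parallel to $\mathbf c+h\mathbf c'$, or to $\mathbf c'$ when $\cos2\phi=0$. This is the Newton assertion. Since $\mathbf c'$ is $\mathbf c$ turned through $\pi/2$, the angle of $\mathbf z$ is $\phi+\arctan h$. Taking $\phi=\phi_t$ gives the recursion (7), and taking $\phi=-\theta_t$ gives the recursion (6).

The expansions hold because $\mathbf z$ has slope $-\tan^3\phi=-\phi^3+\mathcal O(\phi^5)$. Finally, the maps in (6) and (7) are odd and are negatives of each other, so $\theta_t=(-1)^t\phi_t$ by induction. ∎

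*Proof of Theorem 2.* By (3), each step cubes the interference. With $n=3^t$, it follows that

$$E\{ICI_t\}=\int_0^M u^n p_0(u)\,du\le K\int_0^M u^{n-1}\,du=\frac{KM^n}{n}.\qquad∎$$
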